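# SHARP CONVERGENCE EXPONENTS FOR $\ell_p$ REGULARIZATION UNDER THE SECOND-ORDER SOURCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Tikhonov regularization of linear equations with a weighted $\ell_p$ penalty, $1<p<2$, Ramlau and Resmerita proved the norm rate $O(\delta^{p/(p+1)})$ when the derivative of the penalty at the solution lies in the range of $A^*A$. Their computations pointed to the rate $O(\delta^{1/p})$. We show that no reconstruction method can increase the exponent $p/(p+1)$ in general, even for an injective periodic convolution with a Meyer wavelet penalty. If the Fourier coefficients of the kernel have exact polynomial order, Tikhonov regularization with a Besov penalty in this basis attains a larger, explicit exponent. It exceeds $1/p$ and depends on the degree of ill-posedness. A kernel built from the Rudin–Shapiro signs shows that this exponent cannot be increased either. We also find the sharp exponent for the class of operators satisfying a two-sided weighted $\ell_2$ estimate.

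**Key words.** ill-posed problem, sparsity constraint, source condition, lower bound, deconvolution

**AMS subject classifications.** 47A52, 65J20, 42C40

## 1. Introduction

This paper concerns the equation
$$Au=y,\qquad A:\ell_{p,\omega}\to\ell_2,\qquad 1<p<2,$$
where $A$ is linear and bounded and the data satisfy $\|y^\delta-y\|\le\delta$. The solution $\bar u$ is approximated by the minimizer $u_\alpha^\delta$ of
$$\tfrac12\|Au-y^\delta\|^2+\alpha f(u),\qquad f(u)=\tfrac1p\sum_\lambda\omega_\lambda|u_\lambda|^p. \tag{1.1}$$

Building on the Bregman distance estimates of [1, 12], Ramlau and Resmerita [11] obtained two rates in the norm of $\ell_{p,\omega}$. These are $O(\delta^{1/2})$ and $O(\delta^{p/(p+1)})$, under the respective source conditions

**(SC)** $f'(\bar u)=A^*v$ with $v\in\ell_2$,

**(SC I)** $f'(\bar u)=A^*Av$ with $v\in\ell_{p,\omega}$.

In a deconvolution experiment with $p=1.5$ they saw faster convergence. They remarked that under (SC I) a rate of at least $O(\delta^{1/p})$ seemed to be reached without sparsity of the solution.

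For sparse solutions, the rate $O(\delta^{1/p})$ in $\ell_2$ is due to Grasmair, Haltmeier, and Scherzer [6]. Higher-order conditions for convex penalties were studied further in [4, 10, 16]. The fractional source conditions of [5, Section 6.1] again end at the exponent $p/(p+1)$. For finitely smoothing operators, order optimal rates on Besov balls are given in [17]. The result closest to ours is that of Miller [9, Corollary 2.4 and Remark 2.5]. He assumes that $\|Au\|$ is equivalent to a weighted $\ell_2$ norm and obtains rates in the penalty norm up to $O(\delta^{1/p})$, the endpoint corresponding to (SC). To our knowledge, the best possible norm rates under (SC I) have not been determined in either of these settings.

We prove that both exponents of [11] are sharp for a single convolution operator, whatever method is used. Thus (SC I) does not imply $O(\delta^{1/p})$ when $p<(1+\sqrt5)/2$, a range which includes $p=1.5$.

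A substantial improvement is possible under a two-sided estimate for the operator. It is described by
$$\kappa(s)=\frac{2}{p+1}-\frac{(p-1)(2-p)^2}{p(p+1)(4s+2-p)},\qquad s\ge0. \tag{1.2}$$
This function increases towards $2/(p+1)$ from
$$\kappa(0)=\frac1p+\frac{(p-1)^2}{p(p+1)}>\max\Big\{\frac1p,\frac p{p+1}\Big\}.$$
In Miller's class of operators, the sharp exponent under (SC I) is $\kappa(0)$. For periodic convolutions with Fourier coefficients of exact order $|m|^{-a}$ and Meyer wavelet weights $2^{jp\beta}$, where $a,\beta\ge0$, it is $\kappa(a+\beta)$. Here *sharp* means that (1.1) attains the exponent for every operator of the class, while for some operator of the class no method attains a larger one uniformly over bounded source elements. At $p=2$, all these exponents for (SC I) reduce to $2/3$.

Section 2 fixes the notation, and Section 3 contains the upper bounds. Section 4 develops the lower bounds and applies them to block matrices. Convolution equations are treated in Section 5.

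## 2. Notation and assumptions

All sequence spaces are real and indexed by a countable set $\Lambda$. We assume $\omega_\lambda\ge1$ and put
$$X=\ell_{p,\omega},\qquad \|u\|_X^p=\sum_\lambda\omega_\lambda|u_\lambda|^p,\qquad q=\frac p{p-1}>2,\qquad \tau=\frac1p-\frac12 .$$
The norms $\|\cdot\|_r$ are unweighted, $\|\cdot\|=\|\cdot\|_2$, and products of sequences are taken componentwise. The constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters and the operator. They do not depend on $\delta$, on source elements in the unit ball, or on the level $n$ of a construction. The factor $1/p$ in (1.1), absent in [11], only rescales $\alpha$ and $v$.

Let $J(x)=\operatorname{sgn}(x)|x|^{p-1}$ and $\Phi(x)=J^{-1}(x)=|x|^{q-2}x$. Integrating their derivatives gives, for real $x$ and $y\neq0$,
$$|J(x+y)-J(x)|\le2|y|^{p-1},\qquad (J(x+y)-J(x))\,y\ge(p-1)(|x|+|y|)^{p-2}y^2, \tag{2.1}$$
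$$|\Phi(x+y)-\Phi(x-y)|\asymp(|x|+|y|)^{q-2}|y|. \tag{2.2}$$

The derivative $f'(u)=\omega J(u)$ has the continuous inverse
$$U:X^*\to X,\qquad U(\xi)_\lambda=\Phi(\xi_\lambda/\omega_\lambda),$$
which is positively homogeneous of degree $q-1$. The solutions satisfying (SC) and (SC I) are therefore $U(A^*v)$ and $U(A^*Av)$, respectively.

A *method* is any family $R$ of maps $R_\delta:\ell_2\to X$. This includes (1.1) with any parameter choice $\alpha(\delta,y^\delta)$. We write
$$\operatorname{err}(R,\delta,\bar u)=\sup_{\|y^\delta-A\bar u\|\le\delta}\|R_\delta(y^\delta)-\bar u\|_X,\qquad
\mathcal E(\delta)=\inf_R\sup_{\|v\|_X\le1}\operatorname{err}\big(R,\delta,U(A^*Av)\big).$$
Thus $\mathcal E$ is the minimax error under (SC I). All estimates in $\delta$ refer to small $\delta$.

## 3. Error estimation

The substitution $\tilde u=\omega^{1/p}u$ preserves (1.1), the source conditions, and the errors. In this section we may therefore take $\omega\equiv1$. For other weights, the conditions below are to be checked after this substitution.

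For a bounded positive sequence $\sigma$, consider the following conditions, required for all $u\in\ell_p$.

**(A1)** $\|Au\|\asymp\|\sigma u\|_2$.

**(A2)** $\|\sigma^{-2}A^*Au\|_2\lesssim\|u\|_p$, where $\Lambda=\mathbb N$ and $\sigma_k\lesssim k^{-s}$ for some $s\ge0$.

**(A3)** $\|\sigma^{-2}A^*Au\|_p\lesssim\|u\|_p$.

Condition (A1) is the assumption of [9]. By duality it gives $\|\sigma^{-1}A^*g\|_2\lesssim\|g\|$ and makes the range of $A^*$ a weighted $\ell_2$ space, as in [11, Proposition 5.3].

**PROPOSITION 3.1.** *Let (SC I) hold with $\|v\|_p\le1$, and let $\alpha\asymp\delta^{2/(p+1)}$. Then $\|u_\alpha^\delta-\bar u\|_p$ is bounded by a constant multiple of*

*i) $\delta^{p/(p+1)}$ for every bounded $A$;*

*ii) $\delta^{\kappa(0)}$ under (A1);*

*iii) $\delta^{\kappa(s)}$ under (A1) and (A2);*

*iv) $\delta^{2/(p+1)}$ under (A1) and (A3).*

Part i) is the result of [11], with a constant uniform in $v$. The first step of the proof, estimate (3.1), follows [12] and [5, Theorem 14].

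*Proof.* Put
$$h=u_\alpha^\delta-\bar u,\qquad g=h+\alpha v,\qquad \Delta=J(\bar u+h)-J(\bar u),\qquad D=\langle\Delta,h\rangle.$$
By (2.1), $|\Delta_\lambda|^q\le2^{q-1}\Delta_\lambda h_\lambda$, so $\|\Delta\|_q\le2D^{1/q}$. The optimality condition and (SC I) give
$$A^*Ag+\alpha\Delta=A^*(y^\delta-y).$$
Pairing with $g$ yields $\|Ag\|^2+\alpha D\le\delta\|Ag\|+2\alpha^2D^{1/q}$. By Young's inequality,
$$\|Ag\|^2+\alpha D\lesssim\delta^2+\alpha^{p+1}\asymp\delta^2. \tag{3.1}$$

On the indices with $|h_\lambda|\ge|\bar u_\lambda|$, (2.1) gives $\sum|h_\lambda|^p\lesssim D\lesssim\alpha^p$. The indices with $|h_\lambda|\le2\alpha|v_\lambda|$ also contribute $O(\alpha^p)$. On the remaining set $\Lambda'$ we have $|h_\lambda|<|\bar u_\lambda|$ and $|h_\lambda|\le2|g_\lambda|$. Set $\sigma=0$ in case i). In all four cases, (2.1) and (3.1) imply
$$\sum_{\lambda\in\Lambda'}\big(\sigma_\lambda^2+\alpha|\bar u_\lambda|^{p-2}\big)h_\lambda^2\lesssim\delta^2.$$
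Hölder's inequality now gives
$$\|h\|_p\lesssim\alpha+\delta\Big(\sum_{\lambda\in\Lambda'}\big(\sigma_\lambda^2+\alpha|\bar u_\lambda|^{p-2}\big)^{-1/(2\tau)}\Big)^{\tau}. \tag{3.2}$$
For $\sigma=0$, the last term is at most $\delta\alpha^{-1/2}\|\bar u\|_p^{p\tau}$. Since $\|\bar u\|_p^{p-1}\le\|A\|^2$, this proves i).

Assume (A1) and let $\xi=J(\bar u)=A^*Av$. For each $\theta\in[0,1]$, the summand in (3.2) is at most
$$\alpha^{-\theta/(2\tau)}\sigma_\lambda^{-(1-\theta)/\tau}|\xi_\lambda|^{q\theta}.$$
Use $\theta=p-1$ and $\theta=2/q$. Since $\delta\alpha^{-(p-1)/2}\asymp\alpha$ and $1/q-(p-1)/2=(p-1)\tau$, we obtain
$$\|h\|_p\lesssim\alpha(1+\Sigma^\tau),\qquad
\Sigma=\sum_\lambda\min\Big\{\Big|\frac{\xi_\lambda}{\sigma_\lambda^2}\Big|^p,\ \alpha^{1-p}\Big|\frac{\xi_\lambda}{\sigma_\lambda}\Big|^2\Big\}. \tag{3.3}$$
Condition (A1) gives $\Sigma\lesssim\alpha^{1-p}$, which proves ii). Condition (A3) gives $\Sigma\lesssim1$, which proves iv).

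Under (A2), the sequence $\xi/\sigma^2$ is bounded in $\ell_2$. Taking the first term of the minimum for $k\le N$ and the second for $k>N$, we get
$$\Sigma\lesssim N^{1-p/2}+\alpha^{1-p}N^{-2s}.$$
The choice $N\asymp\alpha^{-2(p-1)/(4s+2-p)}$ yields $\Sigma\lesssim\alpha^{-(p-1)(2-p)/(4s+2-p)}$. Inserting this into (3.3) proves iii). □

**REMARK 3.2.** The experiment in [11, Example 7.7] uses the trigonometric basis, in which $A^*A$ is diagonal. The constant coefficient vanishes for both $\bar u$ and $u_\alpha^\delta$, and (A1) and (A3) hold on the other coordinates. Part iv) therefore gives $O(\delta^{0.8})$ for that example. The kernels of Section 5 show that this behavior does not extend to all convolutions in a wavelet basis.

## 4. Lower bounds for arbitrary methods

Our lower bounds come from pairs of solutions with nearly equal data. The first part of the next lemma is the usual two-point argument; see [3, Remark 3.12]. The second uses Baire's theorem to pass to individual solutions. Let $(Z,G)$ stand for $(\ell_2,A^*)$ or $(X,A^*A)$.

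**LEMMA 4.1.** *Let $\|v_n^\pm\|_Z\le1$ and $h_n=U(Gv_n^+)-U(Gv_n^-)$. Suppose that $\|Ah_n\|\le\delta_n$, where $0<\delta_n\to0$.*

*i) If $G=A^*A$, then $\mathcal E(\delta)\ge\frac12\|h_n\|_X$ for $\delta\ge\delta_n$.*

*ii) Suppose that $Gv$ is finitely supported for a dense set of $v\in Z$, and that each index lies in the support of only finitely many $Gv_n^\pm$. Let $\varphi>0$ satisfy $\varphi(\delta_n)=o(\|h_n\|_X)$. Then, for every method $R$, the set*
$$\{v\in Z:\ \operatorname{err}(R,\delta,U(Gv))=O(\varphi(\delta))\text{ as }\delta\to0\}$$
*is meagre in $Z$. In particular, its complement is dense.*

*Proof.* For i), the midpoint of the two exact data is admissible for both solutions. Its reconstruction is at distance at least $\|h_n\|_X/2$ from one of them.

For ii), let $Z_m$, $m\geq2$, consist of those $v$ for which
$$\|R_\delta(g)-U(Gv)\|_X\le m\varphi(\delta)\quad\text{whenever }\delta\le1/m\text{ and }\|g-AU(Gv)\|<\delta.$$
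These sets are closed and cover the set in question. Suppose that $Z_m$ has an interior point. It then contains a closed ball of radius $\epsilon\in(0,1)$ about some $v_0$ with $Gv_0$ finitely supported.

For large $n$, the supports of $Gv_0$ and $Gv_n^\pm$ are disjoint. Hence
$$U(G(v_0+\epsilon v_n^+))-U(G(v_0+\epsilon v_n^-))=\epsilon^{q-1}h_n.$$
The midpoint argument gives $\epsilon^{q-1}\|h_n\|_X\le2m\varphi(\delta_n)$, a contradiction. □

**EXAMPLE 4.2.** *The exponent $\kappa(0)$ is sharp under (A1), for every polynomial degree of ill-posedness.* Let $\omega\equiv1$ and $\sigma_k=k^{-s}$ with $s>0$. The triples
$$(i,k,j)=\big(3n,\ 3n2^n+1,\ 3n\lceil4^{n/p}\rceil+2\big),\qquad n\ge1,$$
are disjoint. Let $B$ act on each triple, in this order, by
$$\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},$$
and as the identity elsewhere. Its eigenvalues are $1$ and $1\pm2^{-1/2}$, so $Au=B^{1/2}(\sigma u)$ satisfies (A1).

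Take $v_n^\pm=(e_i\pm e_k)/2$. On the $n$th triple,
$$A^*Av_n^\pm=\tfrac12\big(\sigma_i^2,\ \pm\sigma_k^2,\ \tfrac12\sigma_j(\sigma_i\pm\sigma_k)\big).$$
With $t=2^{-sn}$ we have $\sigma_k\asymp\sigma_it$ and $\sigma_j\asymp\sigma_it^{2/p}$. By (2.2), the entries of $h_n$ have sizes
$$0,\qquad\sigma_i^{2q-2}t^{2q-2},\qquad\sigma_i^{2q-2}t^{2q-1-2/p}.$$
Thus $\|Ah_n\|\le\delta_n:=Ct^{2q-1}$ and $\|h_n\|_p\gtrsim n^{-2s(q-1)}\delta_n^{\kappa(0)}$. The sequence $\delta_n$ is geometric, so Lemma 4.1 gives
$$\mathcal E(\delta)\gtrsim\delta^{\kappa(0)}|\log\delta|^{-2s(q-1)}.$$

To reach the exponent $p/(p+1)$, we perturb $f'(\bar u)$ in a direction which lies almost, but not entirely, outside the support of $\bar u$.

**LEMMA 4.3.** *Let $T$ be a weight-preserving permutation of a finite set $\Gamma\subset\Lambda$, and let $\chi$ be the indicator of a $T$-invariant set $S\subset\Gamma$. Assume $\omega=\omega_*$ on $S$ and $\omega\ge c\,\omega_*$ on $\Gamma$, with $c>0$. Let $b$ be supported in $\Gamma$, and let $P$ be an orthogonal projection in $\ell_2$ such that*
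$$\|b\|=1,\qquad Tb=-b,\qquad Pb=b,\qquad P(\chi b)=t^{q-2}b.$$
*If $t>0$ is small enough, then $h=\omega_*^{q-1}\big(U(\chi+tb)-U(\chi-tb)\big)$ satisfies*
$$Th=-h,\qquad\|h\|\asymp t^{q/2},\qquad\|Ph\|\lesssim t^{q-1}.$$
*The constants and the smallness requirement depend only on $p$ and $c$.*

*Proof.* The map $T$ commutes with $U$ and interchanges $\chi+tb$ and $\chi-tb$. Hence $Th=-h$. Also $\|\chi b\|^2=\langle P(\chi b),b\rangle=t^{q-2}$.

Write $h=2(q-1)t\chi b+r$. On $S$, Taylor's formula gives $|r_\lambda|\lesssim t^2b_\lambda^2$, so $\|\chi r\|\lesssim t^q$. Outside $S$,
$$|r_\lambda|\lesssim|tb_\lambda|^{q-1}\le t^{q-1}|b_\lambda|.$$
Therefore $\|r\|\lesssim t^{q-1}$. The claims follow because $\|t\chi b\|=t^{q/2}$, $\|P(t\chi b)\|=t^{q-1}$, and $q-1>q/2$. □

**EXAMPLE 4.4.** *An injective operator with $\mathcal E(\delta)\asymp\delta^{p/(p+1)}$.* Let $\omega\equiv1$ and divide $\mathbb N$ into blocks of four indices. On the $n$th block put $t=2^{-n}$, $\nu=t^{q-2}$, and
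$$T(x_1,x_2,x_3,x_4)=(x_3,x_4,x_1,x_2),\qquad\chi=(1,0,1,0),$$
$$b=2^{-1/2}\big(\sqrt\nu,\sqrt{1-\nu},-\sqrt\nu,-\sqrt{1-\nu}\big).$$
Let $A$ act on this block as the symmetric matrix with eigenvalue $1$ on the $T$-invariant vectors, $t^{1/2}$ on $b$, and $t^q$ on the remaining orthogonal direction.

Then $A^*A(\chi\pm b)=\chi\pm tb$, and Lemma 4.3 applies with $P$ the projection onto $b$. For $v_n^\pm=(\chi\pm b)/4$ it gives
$$\|Ah_n\|\lesssim t^{q-1/2},\qquad\|h_n\|_p\gtrsim t^{q/2}.$$
Since $q/(2q-1)=p/(p+1)$, the assertion follows from Lemma 4.1 and Proposition 3.1.

## 5. Periodic deconvolution

### 5.1. The wavelet setting and upper bounds

We work with real functions on $\mathbb T=\mathbb R/\mathbb Z$ and use periodized Meyer wavelets, as in [7]; see [2, Sections 4.2 and 9.3] for their construction. We take a real mother wavelet $\psi$ whose Fourier transform is smooth, is supported in $1/3\le|x|\le4/3$, and satisfies
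$$\sum_{l\in\mathbb Z}|\hat\psi(x+l)|^2=1,\qquad|\hat\psi(2/3)|=1,\qquad\hat\psi\ne0\text{ on }[1/2,1]. \tag{5.1}$$
The standard construction has these properties. The functions $\psi_{j,k}$, $j\ge0$, $k\in\mathbb Z/2^j\mathbb Z$, have Fourier coefficients
$$2^{-j/2}\hat\psi(2^{-j}m)e^{-2\pi\mathrm imk/2^j}.$$
Together with the constant $1$, they form an orthonormal basis of $L_2(\mathbb T)$.

We identify functions with their wavelet coefficients. We write $|\lambda|=j$ for the level of $\lambda=(j,k)$ and assign level $0$ to the constant.

For $n\geq3$ and $N=2^n$, let $\Gamma_n$ be the set of indices of levels $n-1,n,n+1$. A function with spectrum in $N/3<|m|<4N/3$ has its coefficients in $\Gamma_n$. A function with coefficients in $\Gamma_n$ has its spectrum in $N/6<|m|<8N/3$.

Put $|u|_{\theta,r}=\|(2^{\theta|\lambda|}u_\lambda)_\lambda\|_r$. Let $L$ be the Fourier multiplier $\langle m\rangle=(1+m^2)^{1/2}$. The wavelet characterization and the lifting property of periodic Besov spaces [8, 14] give
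$$|L^{\theta'}u|_{\theta,r}\asymp|u|_{\theta+\theta',r},\qquad\theta,\theta'\in\mathbb R,\quad r\in\{p,2\}. \tag{5.2}$$

Throughout this section,
$$a,\beta\ge0,\qquad s=a+\beta,\qquad\omega_\lambda=2^{p\beta|\lambda|}.$$
Thus $X=B^{\beta+\tau}_{p,p}(\mathbb T)$. The operator $A$ is convolution with a real kernel having bounded Fourier coefficients $\mu_m$. The kernel may be a distribution. All kernels below are continuous functions when $a>1$.

**PROPOSITION 5.1.** *Let (SC I) hold with $\|v\|_X\le1$, and let $\alpha\asymp\delta^{2/(p+1)}$.*

*i) If $|\mu_m|\asymp\langle m\rangle^{-a}$, then $\|u_\alpha^\delta-\bar u\|_X\lesssim\delta^{\kappa(s)}$.*

*ii) If $\mu_m=\langle m\rangle^{-a}$ and $s>0$, then $\|u_\alpha^\delta-\bar u\|_X\lesssim\delta^{2/(p+1)}$ and $\mathcal E(\delta)\asymp\delta^{2/(p+1)}$.*

*Proof.* Let $\tilde u_\lambda=2^{\beta|\lambda|}u_\lambda$, $\tilde A\tilde u=Au$, and $\sigma_\lambda=2^{-s|\lambda|}$. Enumerating the indices by level gives $\sigma_k\asymp k^{-s}$. By (5.2),
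$$\|Au\|\asymp\|L^{-a}u\|\asymp\|\sigma\tilde u\|_2,$$
$$\|\sigma^{-2}\tilde A^*\tilde A\tilde u\|_2=|A^*Au|_{2a+\beta,2}\asymp\|L^\beta u\|\lesssim\|\tilde u\|_p.$$
Thus (A1) and (A2) hold. In case ii) we have $A^*A=L^{-2a}$, and (5.2) with $r=p$ also gives (A3). The upper bounds follow from Proposition 3.1.

For the lower bound in ii), take $v_n^\pm=\pm cN^{-2a-\beta}L^{2a}\psi_{n,0}$ with a small constant $c>0$. Then $\|h_n\|_X\asymp N^{-s(2q-2)}$ and $\|Ah_n\|\asymp N^{-s(2q-1)}$. Apply Lemma 4.1, noting that $(2q-2)/(2q-1)=2/(p+1)$. □

### 5.2. A kernel with exponent $\kappa(s)$

The Rudin–Shapiro signs $\varepsilon_m\in\{-1,1\}$ satisfy [13]
$$\sup_x\Big|\sum_{m=0}^{M-1}\varepsilon_me^{2\pi\mathrm imx}\Big|\le5\sqrt M,\qquad M\ge1. \tag{5.3}$$

**PROPOSITION 5.2.** *For $\mu_m=(2+\varepsilon_{|m|})\langle m\rangle^{-a}$, one has*
$$\mathcal E(\delta)\asymp\delta^{\kappa(s)}.$$
*Moreover, let $R$ be any method and let $0<\varphi(\delta)=o(\delta^{\kappa(s)})$. Then the set of $v\in X$ with $\operatorname{err}(R,\delta,U(A^*Av))=O(\varphi(\delta))$ is meagre.*

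For $s>0$, comparison with Proposition 5.1 ii) shows that multiplying some Fourier coefficients of the kernel by $3$ can lower the optimal exponent.

Write $A^*A=HL^{-2a}$, where $H$ has multiplier $5+4\varepsilon_{|m|}$, so that $I\le H\le9I$. We first show that $H$ spreads a fixed part of a wavelet evenly over its level. For $N=2^n$, put
$$H_{\lambda,k}=\langle H\psi_{n,k},\psi_\lambda\rangle,\qquad x=H\psi_{n,0}.$$
These entries vanish unless $\lambda\in\Gamma_n$. Translation invariance gives $H_{(n,l),k}=x_{n,l-k}$.

**LEMMA 5.3.** *For large $n$, one has $|H_{\lambda,k}|\lesssim N^{-1/2}$ whenever $\lambda\ne(n,k)$. There is also a set $F$ of nonzero residues modulo $N$ such that $\#F\gtrsim N$ and $|x_{n,l}|\gtrsim N^{-1/2}$ for $l\in F$.*

*Proof.* For $\lambda=(j,l)\in\Gamma_n$, the corresponding entry of $(H-5I)/4$ is
$$(N2^j)^{-1/2}\sum_m\varepsilon_{|m|}\hat\psi(m/N)\overline{\hat\psi(m/2^j)}\,e^{2\pi\mathrm im(l/2^j-k/N)}.$$
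The product of the two wavelet factors has total variation $O(1)$ and is supported in $|m|\le4N/3$. Summation by parts and (5.3), applied to positive and negative $m$ separately, bound the entry by $O(N^{-1/2})$.

Let $c_l$ be this entry for $j=n$ and $k=0$. The discrete Fourier transform of $(c_l)$ at the residue $m$ is
$$\sum_{m'\equiv m\ (N)}\varepsilon_{|m'|}|\hat\psi(m'/N)|^2.$$
By (5.1), its modulus is at least $2|\hat\psi(m/N)|^2-1$. This exceeds $1/2$ when $m/N$ lies in a fixed neighborhood of $2/3$. Parseval's identity therefore gives $\sum_lc_l^2\gtrsim1$.

Since $c_l^2\lesssim1/N$, a fixed proportion of the $c_l$ satisfy $c_l^2\gtrsim1/N$. Finally, $x_{n,l}=4c_l$ for $l\ne0$. □

Next we construct a perturbation which affects these small entries of $x$ and leaves the large entry $x_{n,0}$ unchanged. Write $\|z\|_{p,F}^p=\sum_{l\in F}|z_{n,l}|^p$.

**LEMMA 5.4.** *Let $K=\lceil N^{p/2}\rceil$. For large $n$ there is a linear combination $\eta$ of wavelets of level $n$ such that $z=H\eta$ satisfies*
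$$\|\eta\|_p\lesssim N^{1/2},\qquad z_{n,0}=0,\qquad
\sum_\lambda\big(z_\lambda^2+|z_\lambda|^{2q-2}\big)\lesssim K,\qquad
\|z\|_{p,F}\gtrsim N^\tau K^{1/2}.$$

*Proof.* The numbers $\#(F\cap(F+k))$, $k\in\mathbb Z/N\mathbb Z$, have sum $(\#F)^2\gtrsim N^2$. Let $Q$ consist of $K$ residues for which they are largest. Then $n_l=\#\{k\in Q:l-k\in F\}$ satisfies
$$n_l\le K,\qquad\sum_{l\in F}n_l\gtrsim KN.$$

Take $\eta'=\sum_{k\in Q}\zeta_k\psi_{n,k}$ with independent uniform signs $\zeta_k$, and set $z'=H\eta'$. Khintchine's inequality and Lemma 5.3 give
$$\mathbb E\|z'\|_{p,F}^p\gtrsim\sum_{l\in F}\Big(\frac{n_l}N\Big)^{p/2}\ge\Big(\frac KN\Big)^{p/2}\sum_{l\in F}\frac{n_l}K\gtrsim(N^\tau K^{1/2})^p.$$
For every choice of signs, $\|z'\|_{p,F}\le N^\tau\|z'\|_2\le9N^\tau K^{1/2}$. Hence $\|z'\|_{p,F}\gtrsim N^\tau K^{1/2}$ with probability bounded below independently of $n$.

The variances $V_\lambda=\sum_{k\in Q}H_{\lambda,k}^2$ satisfy $V_\lambda\le81$ and $\sum_\lambda V_\lambda\le81K$. A second application of Khintchine's inequality yields
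$$\mathbb E\sum_\lambda|z'_\lambda|^{2q-2}\lesssim\sum_\lambda V_\lambda^{q-1}\lesssim K.$$
By Markov's inequality with a sufficiently large constant, we can fix signs for which $z'$ satisfies the last two estimates of the lemma.

It remains to remove one entry. Put $\theta=z'_{n,0}/x_{n,0}$ and $\eta=\eta'-\theta\psi_{n,0}$. Then $z=z'-\theta x$ and $z_{n,0}=0$. As $x_{n,0}\ge1$, Lemma 5.3 gives
$$|\theta|\lesssim1+KN^{-1/2}=o(K^{1/2}).$$
Thus $\|\eta\|_p\le K^{1/p}+|\theta|\lesssim N^{1/2}$. Each of the other $O(N)$ entries of $z'$ changes by $o((K/N)^{1/2})$, uniformly. These changes have $\ell_p$ norm $o(N^\tau K^{1/2})$, and the sum of their $r$th powers is $o(K)$ for each $r\ge2$. Both estimates are therefore preserved. □

*Proof of Proposition 5.2.* The upper bound follows from Proposition 5.1. For the lower bound, define
$$v_n^\pm=cN^{-2a-\beta}L^{2a}\big(\psi_{n,0}\pm N^{-1/2}\eta\big).$$
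By (5.2) and Lemma 5.4, these lie in the unit ball of $X$ for a small constant $c>0$. Moreover,
$$A^*Av_n^\pm=cN^{-2a-\beta}\big(x\pm N^{-1/2}z\big).$$

The difference $h_n$ of the corresponding solutions is supported in $\Gamma_n$, where $\omega_\lambda\asymp N^{p\beta}$. Put $\rho=N^{-(2s+1/2)(q-1)}$. By (2.2),
$$|(h_n)_\lambda|\asymp N^{-\beta}\rho\,\big(N^{1/2}|x_\lambda|+|z_\lambda|\big)^{q-2}|z_\lambda|.$$
This vanishes at $(n,0)$. At every other index it is at most a constant times $N^{-\beta}\rho(|z_\lambda|+|z_\lambda|^{q-1})$. At $(n,l)$ with $l\in F$ it is at least a constant times $N^{-\beta}\rho|z_\lambda|$. Lemma 5.4 gives
$$\|Ah_n\|\lesssim N^{-s}\rho K^{1/2}\asymp N^{-d},\qquad
\|h_n\|_X\gtrsim N^\tau\rho K^{1/2}\asymp N^{s+\tau-d},$$
where
$$d=s+\frac{2s+1/2}{p-1}-\frac p4=\frac{(p+1)(4s+2-p)}{4(p-1)}>0.$$

The identity $4(s+\tau)=(4s+2-p)+(2-p)^2/p$ shows that $1-(s+\tau)/d=\kappa(s)$. Hence $\|h_n\|_X\gtrsim\delta_n^{\kappa(s)}$ for the geometric sequence $\delta_n=C2^{-dn}$. Lemma 4.1 i) proves the lower bound for all small $\delta$.

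Trigonometric polynomials are dense in $X$ and $\ell_2$, are preserved by convolution, and have finitely many nonzero wavelet coefficients. Thus Lemma 4.1 ii) applies as well. □

### 5.3. A kernel for which the general exponents are sharp

We now drop the lower bound on the Fourier coefficients.

**PROPOSITION 5.5.** *For all $a,\beta\ge0$ there are $\gamma>0$ and a kernel with $0<\mu_m=\mu_{-m}\le\langle m\rangle^{-a}$ such that, for every method $R$,*

*i) the set of $v\in\ell_2$ with $\operatorname{err}(R,\delta,U(A^*v))=O(\delta^{1/2}|\log\delta|^{-\gamma})$ is meagre in $\ell_2$;*

*ii) the set of $v\in X$ with $\operatorname{err}(R,\delta,U(A^*Av))=O(\delta^{p/(p+1)}|\log\delta|^{-\gamma})$ is meagre in $X$.*

This operator is injective, and its kernel has any prescribed finite number of derivatives when $a$ is large. The proof uses the exponential concentration of band-limited sequences, familiar from Slepian's work [15]. We derive the required estimate directly.

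*Proof.* Let $n\ge8$ be a multiple of $4$. Put $N=2^n$, $M=N/32$, and
$$I_n=\{\pm(3N/4+1+2l):|l|\le M\},\qquad S_n=\{(n,k):\sin^2(2\pi k/N)\le1/2\}.$$
The frequencies in $I_n$ are odd, lie in $N/2<|m|<N$, and are distinct modulo $N$. Let $P_n$ be the orthogonal projection onto the space $W_n$ of real trigonometric polynomials with spectrum in $I_n$. Let $\chi_n$ be the indicator sequence of $S_n$. Products with $\chi_n$ are taken in wavelet coordinates.

*Step 1: a small positive eigenvalue.* Let $\nu_n$ be the smallest eigenvalue of $b\mapsto P_n(\chi_nb)$ on $W_n$. It is the minimum of $\|\chi_nb\|^2/\|b\|^2$. We claim that
$$0<\nu_n\le(4M+2)^2\,4^{-M}. \tag{5.4}$$
For $b\in W_n$ we have
$$b_{n,k}=N^{-1/2}g_b(k/N),\qquad\text{where}\quad\hat g_b(m)=\hat b(m)\overline{\hat\psi(m/N)}.$$
By (5.1), the map $b\mapsto g_b$ is a bijection of $W_n$, and $\|g_b\|\le\|b\|$.

If $\chi_nb=0$, then $g_b$ vanishes at $N/4$ consecutive points of the grid $k/N$. It has at most $4M+2\le N/4$ frequencies, all distinct modulo $N$. The Vandermonde determinant gives $g_b=0$. Thus $\nu_n>0$.

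For the upper bound, choose $b$ with
$$g_b(x)=\cos\big(2\pi(3N/4+1)x\big)\sin^{2M}(2\pi x).$$
Then $\|\chi_nb\|^2\le4^{-M}$. One Fourier coefficient of $g_b$ equals $\frac12\binom{2M}M4^{-M}\ge1/(4M+2)$, so $\|b\|\ge1/(4M+2)$. This proves (5.4).

Let $b_n$ be a normalized eigenvector for $\nu_n$, and put $t_n=\nu_n^{1/(q-2)}\le1$. By (5.4), $N\lesssim\log(1/t_n)$ for large $n$.

*Step 2: the kernel.* Let $r_n=1$ if $8$ divides $n$, and $r_n=2$ otherwise. The bands $N/6<|m|<8N/3$ are disjoint for the values of $n$ considered. Define
$$\mu_m=\langle m\rangle^{-a}\begin{cases}
t_n^{1/r_n},&m\in I_n,\\
t_n^{q},&m\text{ odd},\ m\notin I_n,\ N/6<|m|<8N/3,\\
1,&\text{for all other }m.
\end{cases}$$

Let $T$ be translation by $1/2$. It permutes the wavelets within each level of $\Gamma_n$, and $T\chi_n=\chi_n$, $Tb_n=-b_n$. In particular, the function with wavelet coefficients $\chi_n$ has only even frequencies. Hence
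$$A^{r_n}L^{r_na}(\chi_n\pm b_n)=\chi_n\pm t_nb_n.$$
Since $A$ is self-adjoint on $\ell_2$, the cases $r_n=1$ and $r_n=2$ correspond to (SC) and (SC I). By (5.2), the elements
$$v_n^\pm=cN^{-2a-\beta-1}L^{r_na}(\chi_n\pm b_n)$$
lie in the unit ball of $X$, and hence of $\ell_2$, for a small constant $c>0$.

*Step 3: the two solutions.* For large $n$, apply Lemma 4.3 to $\Gamma_n,S_n,b_n,P_n$, and let $h$ be the vector defined there. By homogeneity, the solutions generated by $v_n^\pm$ differ by
$$h_n=c^{q-1}N^{-\gamma_0}h,\qquad\gamma_0=(q-1)(2a+\beta+1+p\beta).$$
Since $Th=-h$ and $h$ is supported in $\Gamma_n$, its spectrum consists of odd frequencies in $N/6<|m|<8N/3$. Therefore
$$\|Ah\|\le t_n^{1/r_n}\|P_nh\|+t_n^q\|h\|\lesssim t_n^{q-1+1/r_n}.$$

We may thus take $\delta_n=Ct_n^{q-1+1/r_n}$. Using $\|h\|_X\ge\|h\|$ and $N\lesssim|\log\delta_n|$, we find
$$\|h_n\|_X\gtrsim N^{-\gamma_0}t_n^{q/2}\gtrsim|\log\delta_n|^{-\gamma_0}
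\begin{cases}\delta_n^{1/2},&r_n=1,\\ \delta_n^{p/(p+1)},&r_n=2.\end{cases}$$
The support and density hypotheses of Lemma 4.1 ii) hold as in the proof of Proposition 5.2. Applying it to each of the two subsequences, with $\gamma=\gamma_0+1$, completes the proof. □

**COROLLARY 5.6.** *Let $1<p<(1+\sqrt5)/2$, and let $A$ be the operator of Proposition 5.5. For every method there is a solution satisfying (SC I) whose error is not $O(\delta^{1/p})$.*

*Proof.* In this range, $1/p>p/(p+1)$. □

The lower bounds of Proposition 5.5 hold along sequences of noise levels and contain a logarithmic factor. We have not determined whether that factor is needed for convolutions. For general operators under (SC I), Example 4.4 has neither restriction. Table 5.1 collects the results.

**TABLE 5.1.** *Sharp exponents under (SC I) in the norm of the penalty. Each is attained by (1.1) with $\alpha\asymp\delta^{2/(p+1)}$. Convolutions are taken in the wavelet setting of Section 5.1.*

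| Class of operators | Exponent | Lower bound |
|---|---|---|
| all bounded operators | $p/(p+1)$ | Example 4.4, exact order |
| injective convolutions | $p/(p+1)$ | Proposition 5.5, along a sequence, up to logarithms |
| operators satisfying (A1) | $\kappa(0)$ | Proposition 5.2 with $s=0$, exact order; Example 4.2 for $\sigma_k=k^{-s}$, up to logarithms |
| convolutions with $\lvert\mu_m\rvert\asymp\langle m\rangle^{-a}$ | $\kappa(a+\beta)$ | Proposition 5.2, exact order |
| $\mu_m=\langle m\rangle^{-a}$, $a+\beta>0$ | $2/(p+1)$ | Proposition 5.1, exact order |
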